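# ON CONSTRAINED MINIMA AND THE STABILITY OF CAPILLARY LIQUIDS

Claude

*Autonomous unpublished manuscript*

**Let an incompressible liquid with surface tension rest in a real analytic container under a real analytic potential, with a smooth free surface, contact angles strictly between $0$ and $\pi$, and connected liquid and gas regions. We prove that if its energy does not have a local minimum subject to fixed volume, then it is nonlinearly unstable, however degenerate the second variation may be: no classical or weak motion of lower energy, ideal or viscous with slip at the wall, stays nearby for all time. For an equilibrium which is isolated up to symmetries, stability in this class of motions is equivalent to constrained minimality.**

Let $\Omega$ be a connected open set with compact closure and real analytic boundary, either in $\mathbf R^3$ or in its quotient by a discrete group of translations. (The quotient allows bridges between parallel planes.) A liquid occupying a set $F\subset\Omega$ of finite perimeter has potential energy and volume
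$$I(F)=P(F)-\int_{\partial\Omega}\chi_F\cos\gamma+\int_F g,\qquad J(F)=|F|.$$
Here $P$ is perimeter inside $\Omega$, the potential $g$ is real analytic near $\overline\Omega$, and $\gamma\in(0,\pi)$ is constant on each component of $\partial\Omega$. An open set $E$ is an *equilibrium* if it is bounded in $\Omega$ by a nonempty smooth compact embedded surface $\Sigma$ with $\partial\Sigma=\Sigma\cap\partial\Omega$, and $I'_E+\lambda J'_E=0$ for some $\lambda$. This means that
$$H+g+\lambda=0\ \text{ on }\Sigma,\qquad \nu\cdot N=-\cos\gamma\ \text{ on }\partial\Sigma,$$
where $\nu$ and $N$ are the outer normals of $E$ and $\Omega$, and $H=\operatorname{div}_\Sigma\nu$. We fix an equilibrium for which $E$ and $\Omega\setminus\overline E$ are connected.

It is customary to call $E$ stable when it passes a test on the second variation. Vogel [20], building on work of Maddocks [12], stressed that what has to be verified is a constrained local minimum. He decided this in Hilbert space in three nondegenerate cases, and later gave sufficient conditions for capillary surfaces [21]. Behind this program lies the belief that liquid released near $E$ stays near $E$ exactly when $E$ is such a minimum. One direction is the argument of Lagrange and Dirichlet. Our subject is the converse.

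The published converse results for liquids that we know of concern linearized equations or particular equilibria. Kopachevskii [11] treats small oscillations of a viscous capillary liquid. Prüss and Simonett [19] deduce nonlinear Rayleigh–Taylor instability from linear instability. Belov and Vladimirov [3] and Yang [22] prove nonlinear instability of particular equilibria of ideal fluids, the latter by a virial identity. For the stable side with moving contact lines, see [10].

The degenerate case is delicate even with finitely many degrees of freedom. There the converse is false for smooth potentials, and for analytic ones it is a problem of Lyapunov and Arnold; see [5]. Palamodov [14] treated non-minima in two degrees of freedom. He also proposed to prove that *all* motions of lower energy escape, by using resolution of singularities to construct a vector field for Chetaev's virial argument [15], [16]. According to [5], that proof is incomplete. The finite dimensional converse has been obtained in the recent preprints [23] and [24]. These results do not apply to a liquid, which has infinitely many coupled modes and may develop singularities or shed drops.

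We prove the converse for every equilibrium as above which is not a constrained minimum, with no hypothesis on its second variation (Theorems 2 and 3). We do not decide the case of a minimum lying in a continuum of noncongruent minima.

Write $\partial^*F$ for the reduced boundary of $F$ in $\Omega$ and $n$ for its outer normal; see [2] for the facts about sets of finite perimeter used below. If $X$ is a smooth field on $\overline\Omega$ with $X\cdot N=-\cos\gamma$, the divergence theorem gives
$$I(F)=\int_{\partial^*F}(1-X\cdot n)+\int_F(\operatorname{div}X+g).\tag{1}$$
Fix one such field $Y$ with $\max|Y|<1$. Taking $X=Y$ shows that $I$ is bounded below and lower semicontinuous for the distance $|F\triangle F'|$, and that its sublevel sets are compact.

A *test field* is a smooth divergence free field $w$ on $\overline\Omega$ tangent to $\partial\Omega$. Let $I'_F(w)$ be the derivative of $I$ at $F$ along its flow. Consider a classical solution $(F_t,v)$ of the free boundary Navier–Stokes equations with unit density and surface tension, viscosity $\mu\ge0$, Navier slip with friction $\beta\ge0$, and contact angle $\gamma$. The ideal liquid is the case $\mu=\beta=0$. For each test field,
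$$\frac d{dt}\int_{F_t}v\cdot w+I'_{F_t}(w)=\int_{F_t}(v\otimes v-2\mu\nabla^sv):\nabla w-\beta\int_{\partial\Omega}\chi_{F_t}\,v\cdot w,\tag{2}$$
where $\nabla^s$ is the symmetric gradient. Let $K$ be the kinetic energy, $\mathcal D$ the rate of dissipation, and $I_0$ the initial total energy. Then for smooth $\psi$, test fields $w$, and $t_1<t_2$,
$$\Big[\int_{F_t}\psi\Big]_{t_1}^{t_2}=\int_{t_1}^{t_2}\!\!\int_{F_t}v\cdot\nabla\psi,\tag{3}$$
$$\bigg|\Big[\int_{F_t}v\cdot w\Big]_{t_1}^{t_2}+\int_{t_1}^{t_2}I'_{F_t}(w)\bigg|\le\Lambda\|w\|_{C^1}\int_{t_1}^{t_2}\big(K+\sqrt{\mathcal D}\,\big),\tag{4}$$
$$\frac12\int_{F_t}|v|^2\le K(t),\qquad K(t)+I(F_t)+\int_0^t\mathcal D\le I_0 .\tag{5}$$
Here $\Lambda$ is a fixed constant, taken sufficiently large in terms of $\Omega,\gamma,g,\mu,\beta$.

These are the only properties we use. A *motion of energy $I_0$* is any measurable family $(F_t,v,K,\mathcal D)$, with $|F_0|=|E|$ and $\mathcal D\ge0$, which satisfies (3) at all times and (4), (5) outside a null set of times. No smoothness is required, and the topology of $F_t$ may change. The excess of $K$ over the kinetic energy leaves room for defect measures, like those in varifold formulations of two-phase flow [1]. By (3), $|F_t|$ is constant and $\chi_{F_t}$ is weakly continuous, hence continuous in $L^1$.

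Let $\mathcal G$ be a compact group, possibly trivial, of isometries preserving $\Omega$, $\gamma$ and $g$. Put $\rho(F)=\min_{R\in\mathcal G}|F\triangle RE|$. We call $E$ a *constrained minimum* if $I(F)\ge I(E)$ whenever $|F|=|E|$ and $\rho(F)$ is small. The minimum is *strict* if equality then forces $\rho(F)=0$. We call $E$ *stable* if for each $\delta>0$ there is an $\eta>0$ such that every motion with $\rho(F_0)<\eta$ and $I_0<I(E)+\eta$ has $\rho(F_t)<\delta$ for all $t$, and $K(t)<\delta$ for almost all $t$.

The first theorem is the classical argument.

**Theorem 1.** *If $E$ is a strict constrained minimum, then $E$ is stable.*

*Proof.* For small $\delta'$, compactness and lower semicontinuity show that the infimum of $I$ over $\{|F|=|E|,\ \rho(F)=\delta'\}$ exceeds $I(E)$. Along a motion, $F_t$ is continuous and $I(F_t)\le I_0$ for all $t$. So if $\eta$ is small, $\rho(F_t)$ never reaches $\delta'$. Finally $K\le I_0-I(F_t)$, which by lower semicontinuity is small when $\delta'$ and $\eta$ are. $\square$

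**Theorem 2.** *Let $\Omega$, $g$, $\gamma$ and $E$ be as above. There are $\delta,C>0$ with the following property. If $\epsilon>0$, and a motion of energy $I(E)-\epsilon$ has $\rho(F_t)\le\delta$ for $0\le t\le T$, then $T\le C/\epsilon$. If moreover $\mathcal D=0$, then $T\le C/\sqrt\epsilon$.*

There are eight steps. Put $L(x)=x\log(1/|x|)$ and $L(0)=0$. Steps 1 to 3 associate with any analytic function $f$ a nearly monotone vector field $V$ satisfying $V\cdot\nabla f=L(f)+O(|f|)$. Steps 4 to 7 impose finitely many further constraints on the liquid, reducing $I$ to such an $f$. Step 8 is a virial argument, in which the logarithm outweighs the effect of all the remaining modes. The letters $c,C$ denote positive constants which may change from line to line.

**Step 1.** *Let $h_1,\dots,h_p$ be real analytic on a connected neighborhood of a compact subset of a Euclidean space. There is a $C$ such that at each point $x$ of that subset, some vector $b$ with $|b|\le C$ satisfies*
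$$|b\cdot\nabla h_i(x)-L(h_i(x))|\le C|h_i(x)|\qquad(i=1,\dots,p).$$

*Proof.* Discard any $h_i$ which vanish identically. By resolution of singularities [4, §4], there is a proper surjective analytic map $\pi$ from a manifold onto the neighborhood such that, in suitable local coordinates $y$, each $h_i\circ\pi$ is a monomial $y^\alpha$ times a nonvanishing analytic function $u$. Finitely many relatively compact charts cover the preimage of the compact set. In such a chart, the continuous field $\xi=\sum L(y_j)\partial_j$ satisfies $\xi(y^\alpha)=L(y^\alpha)$. Therefore
$$\xi(uy^\alpha)=L(uy^\alpha)+uy^\alpha\big(\log|u|+\xi(u)/u\big).$$
Take $b=d\pi(\xi)$ at any point over $x$. $\square$

Now let $f$ be analytic near a closed ball $B\subset\mathbf R^k$, centered at $0$ and of diameter at most $1$, with $f(0)=0$. Identify $\mathbf R^k$ with $\mathbf R^k\times\{0\}\subset\mathbf R^{k+1}$.

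We use Parusiński's theorem that compact subanalytic sets have Lipschitz stratifications compatible with given subanalytic subsets ([18, §1]; see also [17, Proposition 1.5]). It provides compact subanalytic sets $Z^0\subset\dots\subset Z^{k+1}$, where $0\in Z^0$ and $Z^{k+1}$ is a large ball, with these properties. Each $S^j=Z^j\setminus Z^{j-1}$ is empty or a $j$-dimensional submanifold. Both $B$ and the graph of $f|_B$ are unions of components of the $S^j$. A Lipschitz field which is tangent to the strata, is defined on a compact set between $Z^{j-1}$ and $Z^j$, and vanishes on $Z^0$, extends to such a field on $Z^{k+1}$, with Lipschitz constant multiplied by at most $C$.

Let $d_j$ be the distance to $Z^j$, with $d_{-1}=\infty$. For $q\in S^j$, let $\Pi_q$ be the orthogonal projection onto $T_qS^j$. Given a unit vector in $T_qS^j$, extend it first by zero on $Z^{j-1}$ and then to $Z^{k+1}$. The resulting field $\xi$ satisfies, for $x\in B$,
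$$\operatorname{Lip}\xi\le \frac C{d_{j-1}(q)},\qquad \xi(x)\in\mathbf R^k,\qquad|\xi(x)\cdot\nabla f(x)|\le C|f(x)|\operatorname{Lip}\xi .\tag{6}$$
The last inequality holds because $\xi(x,f(x))$ is tangent to the graph and differs from $\xi(x,0)$ by at most $|f(x)|\operatorname{Lip}\xi$. The first implies that $|\Pi_q-\Pi_{q'}|\le C|q-q'|/d_{j-1}(q)$ for $q,q'\in S^j$.

A *scale* is one of the numbers $\ell=1,e^{-1},e^{-2},\dots$. For $x$ within distance $1$ of $B$, let $j=j(x,\ell)$ be the least index with $d_j(x)\le\ell$. Let $q(x,\ell)$ be a point of $Z^j$ nearest to $x$; it lies in $S^j$. Put
$$\Pi(x,\ell)=\Pi_{q(x,\ell)},\qquad\omega(x,\ell)=\ell/d_{j-1}(x).$$
Summing a geometric series for each $j$ gives $\sum_\ell\omega(x,\ell)\le C$.

Let $m=2^{k+1}$. Call $\ell$ *good for $x$* if no $d_i(x)$ lies in $[\ell/2,4m\ell]$. The number of scales which are not good for $x$ is bounded independently of $x$. Suppose that $\ell$ is good for $x$. Suppose also that either $|x'-x|\le\ell/2$, or else $|x'-x|\le m\ell$ and $\ell$ is good for $x'$. The triangle inequality then gives $j(x',\ell)=j(x,\ell)$, and hence
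$$|\Pi(x',\ell)-\Pi(x,\ell)|\le C\omega(x,\ell).\tag{7}$$

**Step 2.** *There is a map $W:B\to\mathbf R^{k+1}$ such that, uniformly for $x\ne x'$,*
$$W(x)-W(x')=\sum_{\ell\ge|x-x'|}\Pi^\perp(x,\ell)(x-x')+O(|x-x'|).\tag{8}$$

*Proof.* For $x\in B$, put
$$b_\ell(x)=\sup\{|\Pi_q^\perp(x-q)|/\ell:\ |q-x|\le2\ell\}.$$
We first show that $\sum_\ell b_\ell(x)\le C$, treating one $S^j$ at a time. For $0<r\le2$, let $\alpha(r)\in[0,1]$ be the supremum of $|\Pi_q^\perp(x-q)|/r$ over $q\in S^j$ with $|q-x|=r$, or $0$ if there is no such $q$. Where $\alpha>0$, choose a point $q(r)=x+r\hat q(r)$ attaining at least half the supremum.

This choice can be made globally subanalytic in $(x,r)$. By the monotonicity and uniform finiteness theorems [7], a number of points bounded independently of $x$ divides $(0,2]$ into intervals of the following kind: either $\alpha=0$, or $\alpha$ is positive and monotone and $\hat q$ is $C^1$ with monotone coordinates. In the second case $q'=\hat q+r\hat q'$ is tangent to $S^j$, so $\alpha\le2r|\hat q'|$. Since $\hat q$ is a unit vector, $\int\alpha\,dr/r\le C$.

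By piecewise monotonicity, the suprema $\alpha_\ell$ of $\alpha$ over the intervals $(2\ell/e,2\ell]$ have bounded sum. The contribution of $S^j$ to $b_\ell$ is at most $2\sum_{\ell'\le\ell}(\ell'/\ell)\alpha_{\ell'}$. Summing over $\ell$ proves the claim.

For each scale take a standard partition of unity $\{\theta_p\}$, indexed by the points of a grid, with $\theta_p$ supported within $\ell/2$ of $p$. Near $B$ define
$$W_\ell(x)=\sum_p\theta_p(x)\,\Pi^\perp(p,\ell)\big(x-q(p,\ell)\big),\qquad W=\sum_\ell W_\ell .$$
Then $|D^iW_\ell|\le C\ell^{1-i}$ for $i=0,1,2$. If $\ell$ is good for $x$, (7) gives
$$|DW_\ell(x)-\Pi^\perp(x,\ell)|\le C\big(\omega(x,\ell)+b_\ell(x)\big).$$
Thus the left side, summed over all scales, is bounded.

Let $r=|x-x'|$. The scales $\ell<r$ contribute $O(r)$ to $W(x)-W(x')$. Each scale $\ell\ge r$ contributes $DW_\ell(x)(x-x')+O(r^2/\ell)$. Adding these gives (8). $\square$

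**Step 3.** *On the set where $f\ne0$ in some neighborhood of $0\in\mathbf R^k$, there is a smooth vector field $V$ with $|V|\le C$ and*
$$|V\cdot\nabla f-L(f)|\le C|f|,\qquad\langle b,DV\,b\rangle\ge-C|b|^2,\qquad|DV|\le c_k\log\frac1{|f|}+C\tag{9}$$
*for all $b\in\mathbf R^k$. The constant $c_k\ge1$ depends only on $k$.*

*Proof.* We use the finiteness principle of Fefferman and Shvartsman [8, Theorem 1.1]. It states that if a map from a metric space to the nonempty compact convex subsets of $\mathbf R^{k+1}$ has a $C$-Lipschitz selection on every set of at most $m=2^{k+1}$ points, then it has a Lipschitz selection on the whole space.

Take distinct points $x_1,\dots,x_m\in B$ and write $r_{ij}=|x_i-x_j|$. All the constants which follow are independent of these points. Apply Step 1 on $B^m$ to the functions $f(x_i)$ and to the coordinates of the $x_i-x_j$. Since $|h|\log(r/|h|)\le r$ when $|h|\le r$, we obtain bounded vectors $b_i\in\mathbf R^k$ with
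$$b_i\cdot\nabla f(x_i)=L(f(x_i))+O(|f(x_i)|),\qquad b_i-b_j=(x_i-x_j)\log\frac1{r_{ij}}+O(r_{ij}).$$

We correct these vectors one scale at a time. If $\ell$ fails to be good for some $x_i$, put $\omega_\ell=1$ and $t_i^\ell=0$ for every $i$. Otherwise put $\omega_\ell=\sum_i\omega(x_i,\ell)$, and join two points when their distance is at most $\ell$. The connected clusters so formed have diameter at most $m\ell$. In each cluster choose a member $p$. Choose an orthonormal basis $\{\tau_\alpha\}$ of the tangent space at $q(p,\ell)$, and extend it to fields $\xi_\alpha$ as in (6). For $x_i$ in that cluster set
$$t_i^\ell=\sum_\alpha\langle x_i-p,\tau_\alpha\rangle\,\xi_\alpha(x_i)\in\mathbf R^k .$$
We have $\operatorname{Lip}\xi_\alpha\le C\omega_\ell/\ell$, and so $\xi_\alpha(x_i)=\tau_\alpha+O(\omega_\ell)$. By (6) and (7), at every scale,
$$|t_i^\ell|\le C\ell,\qquad|t_i^\ell\cdot\nabla f(x_i)|\le C\omega_\ell|f(x_i)|,$$
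$$t_i^\ell-t_j^\ell=\Pi(x_i,\ell)(x_i-x_j)+O(\omega_\ell r_{ij})\quad\text{if }\ell\ge r_{ij}.$$

Now $\sum_\ell\omega_\ell\le C$. Hence, for a fixed large $C'$, the vector $v_i=b_i-\sum_\ell t_i^\ell$ belongs to $\mathcal K(x_i)$, where
$$\mathcal K(x)=\{v\in\mathbf R^k:\ |v|\le C',\ |v\cdot\nabla f(x)-L(f(x))|\le C'|f(x)|\}.$$
The number of scales $\ell\ge r_{ij}$ is $\log(1/r_{ij})+O(1)$. So by (8),
$$v_i-v_j=\sum_{\ell\ge r_{ij}}\Pi^\perp(x_i,\ell)(x_i-x_j)+O(r_{ij})=W(x_i)-W(x_j)+O(r_{ij}).$$
The finiteness principle therefore applies to the sets $\mathcal K(x)-W(x)$. Add the resulting selection to $W$. This gives a field $V_0$ with $V_0(x)\in\mathcal K(x)$ which again satisfies (8). In particular, with $r=|x-x'|$,
$$\langle V_0(x)-V_0(x'),x-x'\rangle\ge-Cr^2,\qquad|V_0(x)-V_0(x')|\le r\big(\log(1/r)+C\big).$$

Let $V_r$ be the mollification of $V_0$ at radius $r$ by a fixed nonnegative kernel. The first inequality gives $\langle b,DV_r\,b\rangle\ge-C|b|^2$. The second bounds $|V_r-V_0|/r$, $|DV_r|$ and $|\partial_rV_r|$ by $c_k'\log(1/r)+C$, where $c_k'$ depends only on the kernel. Finally set $V(x)=V_{f(x)^2}(x)$. Then $|V-V_0|\le C|f|$, and the variation of the radius adds only a bounded term to $DV$. This proves (9). $\square$

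We return to the liquid. Of the notation in Steps 1 to 3, only $L$, $V$ and $c_k$ will be kept.

We need coordinates $(y,z)\in\Sigma\times[-2\tau,2\tau]$ on a neighborhood of $\Sigma$ in $\overline\Omega$ such that $E$ is $\{z<0\}$, the wall is $\{y\in\partial\Sigma\}$, and volume is $dy\,dz$, where $dy$ is area on $\Sigma$. To get them, extend $N$ as the gradient of the signed distance to the wall. Since $\sin\gamma\ne0$, there is a field $\mathbf t$ along $\Sigma$ with $\mathbf t\cdot\nu=1$, and with $\mathbf t\cdot N=0$ near $\partial\Sigma$. Start from the map $y+z\mathbf t(y)$. Near $\partial\Sigma$, add the multiple of $N(y)$ which keeps the distance to the wall independent of $z$, and cut this correction off in $y$. Then replace $z$ by the integral from $0$ to $z$ of the Jacobian. The resulting chart is smooth. Since the wall is analytic, it extends holomorphically in $z$, smoothly in all variables, to a fixed complex disc.

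For a smooth $u$ on $\Sigma$ which is small in $C^3$, let $E_u$ be the set obtained by replacing $\Sigma$ with the graph $z=u(y)$. Let $\nu_u$ and $H_u$ be the normal and mean curvature of this graph. Put $s=z-u(y)$. Put $d=\min(|s|,\tau)$ in the chart, and $d=\tau$ elsewhere.

Suppose that the graph meets the wall at angle $\gamma$. Taking $\tau$ small, fix a smooth family of rotations $R(y,z)$ with $R(y,z)N(y,0)=N(y,z)$ for $y\in\partial\Sigma$. Fix a smooth $\kappa$ with $\kappa(0)=1$ and $0\le\kappa(s)\le\max(0,1-s^2/\tau^2)$. Define
$$X_u=\kappa(s)\,R(y,z)R(y,u(y))^{-1}\nu_u(y)+(1-\kappa(s))\,Y,$$
with $X_u=Y$ outside the chart. Then $X_u\cdot N=-\cos\gamma$ on the wall, $X_u=\nu_u$ on the graph, and $|X_u|\le1-cd^2$. Since $|X_u|$ is greatest on the graph, $\operatorname{div}X_u=H_u$ there. For any unit vector $n$,
$$1-X_u\cdot n=\tfrac12|n-X_u|^2+\tfrac12(1-|X_u|^2)\ge c\big(|n-X_u|^2+d^2\big).\tag{10}$$
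For a set $F$ of finite perimeter, put
$$\mathcal E=\int_{\partial^*F}(1-X_u\cdot n),\qquad\mathcal Q=\int_{F\triangle E_u}d,\qquad\zeta(y)=\int_{-\tau}^{\tau}(\chi_F-\chi_{E_u})\,ds .$$
The quantities $\mathcal E$ and $\mathcal Q$ are modeled on the relative energy of Fischer and Hensel [9].

**Step 4.** *There is a constant $C_1$, and for each $\epsilon_1>0$ there are $C_2,\delta_1>0$, such that whenever $|F\triangle E|+\|u\|_{C^3}\le\delta_1$ and $\mathcal E\le1$,*
$$|D\zeta|(\Sigma)\le C_1\sqrt{\mathcal E},\qquad\mathcal Q\le\epsilon_1\mathcal E+C_2\|\zeta\|_{L^1}^2 .$$

*Proof.* Let $q(y)=\int_{-\tau}^\tau s(\chi_F-\chi_{E_u})\,ds$. Then $q\ge0$, and $\int_\Sigma q$ is the part of $\mathcal Q$ coming from $\{|s|<\tau\}$.

The remaining part comes from the two connected Lipschitz domains which make up $\Omega\setminus\{|z|\le\tau/2\}$. There $E_u$ agrees with $E$ and $d\ge\tau/4$. By (10), the perimeter of $F$ in these domains is at most $C\mathcal E$. The relative isoperimetric inequality now bounds this part of $\mathcal Q$ by $C\delta_1^{1/3}\mathcal E$.

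A unit vector $b$ tangent to a level set of $s$ has $|X_u\cdot b|\le Cd$, so $|n\cdot b|\le C(|n-X_u|+d)$. Differentiating in $y$ at fixed $s$ and using (10), we get
$$|D\zeta|(\Sigma)\le C\!\int_{\partial^*F}\!(|n-X_u|+d)\le C\sqrt{\mathcal E\,P(F)},\qquad|Dq|(\Sigma)\le C\!\int_{\partial^*F}\!d\,(|n-X_u|+d)\le C\mathcal E .$$
The divergence theorem gives $P(F)\le\mathcal E+C$, so the first assertion follows.

Let $\Sigma_1$ be the set of $y$ for which $s\mapsto\chi_F(y,s)$ is not nonincreasing on $(-\tau,\tau)$. By slicing, $|\Sigma_1|$ is at most a constant times the area of the part of $\partial^*F$ where $n\cdot\partial_z<0$. On that part $|n-X_u|+d\ge c$, so $|\Sigma_1|\le C\mathcal E$. Off $\Sigma_1$ we have $q=\zeta^2/2$.

Fix a small $\theta>0$. If $\mathcal E\ge\theta$, the second assertion holds for small $\delta_1$, since $\mathcal Q\le C\delta_1$. Otherwise, the union of $\Sigma_1$ and $\{|\zeta|>\|\zeta\|_{L^1}/\theta\}$ has area at most $C\theta$. Since $BV(\Sigma)$ embeds in $L^2(\Sigma)$,
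$$\int_\Sigma q\le C\sqrt\theta\,\Big(\int_\Sigma q+\mathcal E\Big)+C\theta^{-2}\|\zeta\|_{L^1}^2 .$$
It remains to choose first $\theta$ and then $\delta_1$ small. $\square$

The extra constraints will be approximations to the velocity potentials of the lowest modes of oscillation. For $\phi\in L^2(\Sigma)$ of mean zero, let $\mathcal N\phi\in H^1(E)$ be the solution, of mean zero, of the Neumann problem
$$\int_E\nabla\mathcal N\phi\cdot\nabla\psi=\int_\Sigma\phi\psi\qquad\text{for all }\psi\in H^1(E).$$
It exists because $E$ is a connected Lipschitz domain. Finite dimensional reduction of an analytic isoperimetric problem is used in [6], and for minimality in $L^1$ in the nondegenerate case see [13]. Here the reduction must also be adapted to the kinetic energy.

**Step 5.** *Given $\epsilon_2>0$, there are an integer $k\ge1$ and functions $\varphi_1,\dots,\varphi_k$, with gradients orthonormal in $L^2(E)$, having the following property. For each $\eta>0$ there are smooth functions $\psi_1,\dots,\psi_k$ on $\overline\Omega$, independent of $z$ near $\Sigma$, such that, with $\psi_0=1$:*

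(i) *Every $\zeta\in BV(\Sigma)$ satisfies $\|\zeta\|_{L^1}\le\epsilon_2|D\zeta|(\Sigma)+2k\sum_{j=0}^k|\int_\Sigma\zeta\psi_j|$.*

(ii) *For small $a\in\mathbf R^k$ there are $u_a(y)$ and $p_0(a),\dots,p_k(a)$, smooth in $(a,y)$ and zero at $a=0$, such that the graph of $u_a$ has contact angle $\gamma$ and*
$$H_{u_a}+g+\lambda=\sum_{j=0}^kp_j(a)\psi_j\ \text{ on the graph},\qquad\int_\Sigma u_a=0,\qquad\int_\Sigma u_a\psi_i=a_i .\tag{11}$$
*Writing $E_a=E_{u_a}$, the function $f(a)=I(E_a)-I(E)$ is real analytic.*

(iii) *With $\hat\phi_i=\partial u_a/\partial a_i|_{a=0}$, both $\nabla\psi_i$ and $\nabla\mathcal N\hat\phi_i$ are within $\eta$ of $\nabla\varphi_i$ in $L^2(E)$.*

*Proof.* Let $\mathcal H$ consist of the functions of mean zero in $H^1(\Sigma)$. On $\mathcal H$ consider the second variation $A=I''_E+\lambda J''_E$, which is the Dirichlet integral plus terms of order zero on $\Sigma$ and $\partial\Sigma$. Consider also
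$$\mathcal T(\phi,\phi')=\int_E\nabla\mathcal N\phi\cdot\nabla\mathcal N\phi'=\int_\Sigma\phi\,\mathcal N\phi' .$$
This form is bounded and positive definite on the functions of mean zero in $L^2(\Sigma)$. By the compact embedding of $\mathcal H$ in $L^2$, it is compact on $\mathcal H$, and $A+C\mathcal T$ is strongly positive on $\mathcal H$ for large $C$. So $\mathcal H$ has a complete $\mathcal T$-orthonormal system $\phi_i$ with
$$A(\phi_i,\cdot)=\lambda_i\mathcal T(\phi_i,\cdot),\qquad\lambda_1\le\lambda_2\le\cdots\to\infty .$$
Put $\varphi_i=\mathcal N\phi_i$ and $\varphi_0=1$. A function in $L^2(\Sigma)$ orthogonal to every $\varphi_j$ has mean zero and is $\mathcal T$-orthogonal to $\mathcal H$, so it vanishes.

For large $k$, every $\zeta\in BV(\Sigma)$ satisfies
$$\|\zeta\|_{L^1}\le\frac{\epsilon_2}4|D\zeta|(\Sigma)+k\sum_{j=0}^k\Big|\int_\Sigma\zeta\varphi_j\Big| .$$
Otherwise a sequence of counterexamples of unit $L^1$ norm would have a subsequence converging in $L^1$, and weakly in $L^2$, to a nonzero function orthogonal to every $\varphi_j$. Fix such a $k$ with $\lambda_{k+1}>0$.

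Smooth functions on $\overline\Omega$ which are independent of $z$ near $\Sigma$ are dense in $H^1(E)$. Indeed, flattening a smooth function in a thin layer about $\Sigma$ changes it little in $H^1$. Take $\psi_i$ of this kind close to $\varphi_i$. Their traces are then close in $L^2(\Sigma)$, and (i) follows from the embedding of $BV(\Sigma)$ in $L^2(\Sigma)$.

The linearization of (11) and of the contact angle condition has the weak form
$$A(\phi,\phi')=\sum_{j=1}^kp_j\int_\Sigma\psi_j\phi'\quad(\phi'\in\mathcal H),\qquad\int_\Sigma\phi\psi_i=a_i .$$
When $\psi_i=\varphi_i$, expansion in the $\phi_i$ shows that the corresponding operator on $\mathcal H\times\mathbf R^k$ is invertible, and that the solution is $\phi=\sum a_i\phi_i$. For nearby $\psi_i$ the operator is still invertible, and the solution is $\sum a_i\hat\phi_i$ with $\hat\phi_i$ near $\phi_i$. This will give (iii).

By our choice of chart, (11) and the contact angle condition define an analytic map from a neighborhood of zero in $C^{2,\alpha}(\Sigma)\times\mathbf R^{k+1}$ to $C^\alpha(\Sigma)\times C^{1,\alpha}(\partial\Sigma)\times\mathbf R^{k+1}$. Its derivative at zero is a Robin problem with $k+1$ additional unknowns and equations, so it is Fredholm of index zero. We have just seen that it is injective. The implicit function theorem gives $u_a$ and $p_j(a)$, analytic in $a$, and elliptic regularity gives smoothness in $(a,y)$. Since $u\mapsto I(E_u)$ is analytic, so is $f$. $\square$

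We now fix the constants. The function $h_0=\operatorname{div}X_0+g+\lambda$ vanishes on $\Sigma$. Choose $C_0$ so that $|h|\le C_0d$ whenever $\|h-h_0\|_{C^1}\le1$ and $h$ vanishes on the graph of a small $u$. Take $\epsilon_1=1/(8C_0)$ in Step 4, and define $\epsilon_2$ by $2C_2C_1^2\epsilon_2^2=\epsilon_1$. Step 5 then determines $k$, and we take
$$\eta=\frac1{32\sqrt k\,c_k}.$$
This choice determines the $\psi_i$ and $f$. It is not circular, because $c_k$ does not depend on $f$.

For a set $F$, define $a(F)\in\mathbf R^k$ by $a_i(F)=\int_F\psi_i-\int_E\psi_i$. By (11), $|E_a|=|E|$ and $a(E_a)=a$ for small $a$.

**Step 6.** *Suppose that $|F|=|E|$ and $|F\triangle E|$ is small. Let $a=a(F)$, and form $\mathcal E$ and $\mathcal Q$ with $u=u_a$. Then*
$$\mathcal Q\le\frac{\mathcal E}{2C_0},\qquad I(F)\ge I(E)+f(a)+\tfrac12\mathcal E .\tag{12}$$

*Proof.* Put $h_a=\operatorname{div}X_{u_a}+g+\lambda-\sum p_j(a)\psi_j$. It vanishes on the graph of $u_a$, so $|h_a|\le C_0d$ for small $a$. By (1), for any $F$ and any small $a$,
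$$I(F)-I(E_a)=\int_{\partial^*F}(1-X_{u_a}\cdot n)+\int_\Omega(\chi_F-\chi_{E_a})\Big(h_a-\lambda+\sum_{j=0}^kp_j(a)\psi_j\Big).\tag{13}$$
Under our hypotheses $\int(\chi_F-\chi_{E_a})\psi_j=0$ for $0\le j\le k$. So $I(F)-I(E_a)\ge\mathcal E-C_0\mathcal Q$, and only the first inequality in (12) remains. It is clear if $\mathcal E>1$, since $\mathcal Q$ is small.

Suppose that $\mathcal E\le1$. In $\{|s|<\tau\}$ we have $\psi_j(y,z)=\psi_j(y,0)+O(d)$, and elsewhere $d=\tau$. The vanishing of the integrals above therefore gives $|\int_\Sigma\zeta\psi_j|\le C\mathcal Q$. By (i) and Step 4, $\|\zeta\|_{L^1}\le\epsilon_2C_1\sqrt{\mathcal E}+C\mathcal Q$, and hence
$$\mathcal Q\le2\epsilon_1\mathcal E+C\mathcal Q^2 .$$
Since $\mathcal Q$ is small, $\mathcal Q\le4\epsilon_1\mathcal E$. $\square$

**Step 7.** *There are test fields $w_1(a),\dots,w_k(a)$, smooth in $a$, such that for $F$ as in Step 6, $a=a(F)$, and $b\in\mathbf R^k$,*
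$$\Big\|\sum b_i\nabla\psi_i\Big\|_{L^2(F)}\le2|b|,\qquad\Big\|\sum b_i\big(w_i(a)-\nabla\psi_i\big)\Big\|_{L^2(F)}\le\frac{|b|}{8c_k},\tag{14}$$
$$|I'_F(w_i(a))-\partial_if(a)|\le C\mathcal E .\tag{15}$$

*Proof.* Let $\phi$ be smooth on $\Sigma$ with mean zero. The field $\phi(y)\partial_z$ is divergence free and tangent to the wall. Multiply it by a cutoff in $z$ which equals $1$ for $|z|\le\tau$. The divergence so created has integral zero in each of the two components of $\overline\Omega\setminus\{|z|\le\tau/2\}$. By the Poincaré lemma with compact supports, it is the divergence of a smooth field which has compact support in those components, is tangent to the wall, and depends linearly and continuously on $\phi$. Subtracting this field gives a test field $\mathcal S\phi$ equal to $\phi(y)\partial_z$ near $\Sigma$.

The field $\mathcal S\hat\phi_i-\nabla\mathcal N\hat\phi_i$ is orthogonal in $L^2(E)$ to all gradients. By the Helmholtz decomposition, it is within $\eta$ of a smooth divergence free field $\xi_i$ with compact support in $E$. Put
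$$w_i(a)=\mathcal S(\partial u_a/\partial a_i)-\xi_i .$$
By (iii), $\|w_i(0)-\nabla\psi_i\|_{L^2(E)}\le3\eta$. For $F$ near $E$ we then have $\|w_i(a)-\nabla\psi_i\|_{L^2(F)}\le4\eta$, which gives the second inequality in (14). The first follows from (iii) and the orthonormality of the $\nabla\varphi_i$.

For (15), let $a^\sigma$ be $a$ with $\sigma$ added to its $i$th coordinate. Let $\Phi_\sigma$ be the flow of the time dependent field $w_i(a^\sigma)$. It preserves volume, and near $\Sigma$ it adds $u_{a^\sigma}(y)-u_a(y)$ to $z$. Thus $\Phi_\sigma E_a=E_{a^\sigma}$. Write (13) for $\Phi_\sigma F$ and $a^\sigma$, pull the integrals back by $\Phi_\sigma$, and differentiate at $\sigma=0$. The left side gives $I'_F(w_i(a))-\partial_if(a)$.

The first integral on the right is $\int_{\partial^*F}\Theta(\sigma,x,n)$, where
$$\Theta=|\tilde n|-X_{u_{a^\sigma}}(\Phi_\sigma x)\cdot\tilde n,\qquad\tilde n=(D\Phi_\sigma)^{-T}n .$$
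This function is smooth and nonnegative. For every $\sigma$, it vanishes when $x$ is on the graph of $u_a$ and $n$ is the normal there. Its first derivatives in $(x,n)$ therefore vanish on that set as well. Differentiating in $\sigma$, we see that $\partial_\sigma\Theta$ vanishes to second order on the same set. Hence $|\partial_\sigma\Theta|\le C(|n-X_{u_a}|^2+d^2)$, and by (10) this term contributes $O(\mathcal E)$.

In the second integral, the terms containing $\partial_ip_j$ vanish because $a=a(F)$ and $|F|=|E|$. The other terms contain $\partial_\sigma(h_{a^\sigma}\circ\Phi_\sigma)$ or $w_i(a)\cdot\nabla\psi_j$. Both vanish on the graph of $u_a$, the latter because $\psi_j$ is independent of $z$ there. These terms contribute $O(\mathcal Q)$, which is $O(\mathcal E)$ by (12). $\square$

**Step 8.** *The conclusion of Theorem 2 holds.*

*Proof.* Consider a motion of energy $I(E)-\epsilon$, and put
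$$\Delta(t)=\epsilon+\int_0^t\mathcal D,\qquad m(t)=K(t)+\Delta(t).$$
First consider the times at which $|F_t\triangle E|<\delta_0$, where $\delta_0$ is small. Put $a=a(F_t)$ and $M=-f(a)$. By (5) and (12),
$$M\ge m+\tfrac12\mathcal E$$
almost everywhere. In particular $f(a)\le-\epsilon$ at all these times. Let $V$ be the field which Step 3 associates with $f$, and set
$$w=\sum_iV_i(a)\,w_i(a),\qquad b_i=\int_{F_t}v\cdot w_i(a).$$
By (3), $\dot a_i=\int_{F_t}v\cdot\nabla\psi_i$. So (14) gives $|\dot a|\le2\sqrt{2K}$ and $|b-\dot a|\le\sqrt{2K}/(8c_k)$. By (9),
$$\int_{F_t}v\cdot\partial_tw=\langle\dot a,DV\dot a\rangle+\langle b-\dot a,DV\dot a\rangle+O(K)\ge-\tfrac12K\log\frac1M-CK .$$
By (9) and (15),
$$-I'_{F_t}(w)=-V\cdot\nabla f+O(\mathcal E)\ge M\log\frac1M-CM .$$
Now $K\le m\le M$, and $M$ is small when $\delta_0$ is. Adding the last two estimates, we obtain
$$\int_{F_t}v\cdot\partial_tw-I'_{F_t}(w)\ge\tfrac14M\log\frac1M\ge\tfrac14m\log\frac1m .\tag{16}$$
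Moreover $\|w\|_{C^1}\le C$. Neither $C$ nor $\delta_0$ depends on $\epsilon$.

We next patch along the orbit $\mathcal GE$. Choose finitely many $E^\alpha\in\mathcal GE$ such that every member of the orbit is within $\delta_0/8$ of one of them. By symmetry, each has a field $w^\alpha$ satisfying (16) when $|F_t\triangle E^\alpha|<\delta_0$.

We have $|F\triangle E^\alpha|=|E|+\int_F(1-2\chi_{E^\alpha})$. Replace the integrand by a smooth function within $\delta_0/8$ of it in $L^1$, and call the result $r_\alpha(F)$. If $\rho(F)\le\delta_0/8$, some $r_\alpha(F)$ is at most $3\delta_0/8$. Apply to each $r_\alpha$ a smooth cutoff equal to $1$ up to $3\delta_0/8$ and to $0$ beyond $\delta_0/2$, and normalize the sum to $1$. This gives weights $\theta_\alpha(F)\ge0$ which vanish unless $|F\triangle E^\alpha|\le5\delta_0/8$. By (3), $|\dot\theta_\alpha|\le C\sqrt K$ along the motion.

Suppose that $\rho(F_t)\le\delta\le\delta_0/8$ on $[0,T]$, and define
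$$G(t)=\int_{F_t}v\cdot\sum_\alpha\theta_\alpha w^\alpha,\qquad\text{so that }|G|\le C\sqrt K .$$
By (4), after a change on a null set of times, the functional $w\mapsto\int_{F_t}v\cdot w$ is absolutely continuous in $t$ for the norm dual to $C^1$. Our test field is a smooth function of finitely many Lipschitz functions of $t$. So $G$ is absolutely continuous, and the product rule holds almost everywhere. The terms containing $\dot\theta_\alpha$ are $O(K)$. Thus (4) and (16) give
$$\dot G\ge\tfrac14m\log\frac1m-C\big(K+\sqrt{\mathcal D}\,\big).$$

By (5), $m\le I(E)-I(F_t)$. By lower semicontinuity this is as small as we wish when $\delta$ is small. Since $\sqrt{\mathcal D}\le\Delta+\dot\Delta/\Delta$, we may fix $\delta$ so that $m\le1/e$ and
$$\dot G\ge\tfrac18m\log\frac1m-C\,\frac{\dot\Delta}{\Delta}.$$
Integrating, and using $\epsilon\le\Delta\le m\le1/e$, we find that
$$\tfrac18\,T\epsilon\log\frac1\epsilon\le C+C\log\frac1\epsilon .$$
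Hence $T\le C/\epsilon$.

If $\mathcal D=0$, the same differential inequality gives $\dot G\ge c(\epsilon+G^2)$. Then $\arctan(G/\sqrt\epsilon)$ increases at a rate of at least $c\sqrt\epsilon$, so $T\le C/\sqrt\epsilon$. Theorem 2 is proved. $\square$

**Theorem 3.** *Let $\Omega$, $g$, $\gamma$ and $E$ be as above.*

(a) *Suppose that $E$ is not a constrained minimum. Then there are sets $E^j$ with the volume and contact angles of $E$, whose free surfaces converge smoothly to $\Sigma$, such that $I(E^j)<I(E)$. For a $\delta>0$ independent of $j$, no motion released from rest at $E^j$ (that is, with $F_0=E^j$ and $I_0=I(E^j)$) satisfies $\rho(F_t)\le\delta$ for all $t\ge0$. Such motions do exist for all $t\ge0$, so $E$ is not stable.*

(b) *Suppose that every equilibrium of volume $|E|$ sufficiently near $E$ belongs to $\mathcal GE$. Then $E$ is stable if and only if it is a constrained minimum.*

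*Proof.* If $f\ge0$ near $0$, then $E$ is a constrained minimum by (12). So under the hypothesis of (a) there are $a^j\to0$ with $f(a^j)<0$. Take $E^j=E_{a^j}$ and apply Theorem 2.

We construct a motion for all time from $F_0=E^j$ by the Galerkin method. Take increasing finite dimensional spaces $\mathcal W_p$ of test fields whose union is dense among the test fields in $C^1$. We seek $v^p(t)\in\mathcal W_p$ with $v^p(0)=0$, and let $F^p_t$ be the image of $F_0$ under its flow. We require (2) for $w\in\mathcal W_p$, with the density $\chi_{F^p_t}$ replaced by $\chi_{F^p_t}+1/p$ in the two inertial terms. This is a locally Lipschitz ordinary differential equation for the flow, as a $C^1$ map, and the momentum. Testing with $v^p$ gives
$$K_p(t)+I(F_t^p)+\int_0^t\mathcal D_p=I(F_0),$$
so the solution exists for all time.

By this bound and (3), a subsequence has $F^p_t\to F_t$ in $L^1$ for every $t$. We may also assume that $\chi_{F^p_t}v^p$, $\sqrt{\mathcal D_p}$ and $K_p+I(F^p_t)-I(F_t)$ converge weakly in $L^2$ on bounded time intervals. Call the limits $\chi_{F_t}v$, $\sqrt{\mathcal D}$ and $K$. The added momentum $v^p/p$ tends to zero. Then (3) passes to the limit, and (5) follows from lower semicontinuity.

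For (4), let $\|w\|_{C^1}\le1$, and note that
$$I'_F(w)=-\int_{\partial^*F}n\cdot(\nabla w)n-\int_{\partial\Omega}\chi_F\cos\gamma\,\operatorname{div}_{\partial\Omega}w+\int_Fw\cdot\nabla g .$$
For a small fixed $c>0$, the wall terms in $I(F)\pm cI'_F(w)$ can be absorbed as in (1), leaving surface integrands whose homogeneous extensions are positive and convex. Both functionals are therefore lower semicontinuous. For each $t$ it follows that
$$|I'_{F_t^p}(w)-I'_{F_t}(w)|\le c^{-1}\big(I(F_t^p)-I(F_t)\big)+o(1),$$
with a uniformly bounded error term. So (4) passes to the limit provided $\Lambda\ge1/c$. This proves (a).

For (b), suppose that $E$ is a constrained minimum, so that $f\ge0$ near $0$. Let $F$ be near $E$, with the same volume and energy. By (12), $\mathcal E=\mathcal Q=0$, so $F=E_a$ has a smooth free surface. It is itself a constrained minimum, hence an equilibrium, and so $F\in\mathcal GE$. The minimum is therefore strict, and Theorem 1 applies. The other implication is (a). $\square$

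**Note.** Theorem 3(a) shows that constrained minimality need only be tested on surfaces smoothly close to $\Sigma$. For a classical solution starting at $E^j$, it says that the solution either leaves a fixed neighborhood of $\mathcal GE$ or ceases to exist. In the second case, every continuation of it as a motion for all time leaves that neighborhood.

The cases distinguished in [20] now have a dynamical meaning. In those where the second variation is strongly positive on the kernel of $J'$, the Hessian $A(\hat\phi_i,\hat\phi_j)$ of $f$ is positive definite, and the liquid is stable by (12) and Theorem 1. In those where it takes a negative value on that kernel, the liquid is unstable.

In the remaining cases it is minimality that matters. For an illustration, take $\Omega=(\mathbf R^2/4\mathbf Z^2)\times(0,\pi)$, $g=0$ and $\gamma=\pi/2$, and let $E$ be the vertical cylinder of radius $1$. Its second variation is nonnegative on the kernel of $J'$. However, the surfaces of revolution $r^2=1+2\sigma\cos x_3$ enclose the same volume and have area
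$$2\pi\int_0^\pi\sqrt{1+2\sigma\cos x_3+\sigma^2\sin^2x_3}\;dx_3=2\pi^2\Big(1-\frac3{16}\sigma^4+O(\sigma^6)\Big).$$
So this bridge is unstable, with or without viscosity, even modulo horizontal translations.
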